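# A Sharp Condition for Fixed-Effects Inference in Learn-As-you-GO (LAGO) Trials with Many Centers and Many Stages

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Learn-As-you-GO (LAGO) trial, the recommended intervention package is revised between stages. Bui et al. (2026) adjusted for unmeasured center characteristics with fixed effects, and proved that least squares is asymptotically normal when the numbers of centers and stages are fixed. We remove both restrictions. The effect of learning on the estimator is bounded by an explicit feedback index, and the usual normal limit holds when this index tends to zero. With a common convergent recommendation, proportional allocation and Hölder continuous uptake by the centers, the numbers of centers and stages are unrestricted, and two outcomes per center suffice. The condition is sharp for all estimators. Over a class of Gaussian trials, uniformly asymptotically normal estimation at the root-$n$ rate is possible exactly when the index tends to zero, and root-$n$ consistent estimation is possible exactly when it is bounded. We also provide variance estimators, tests, confidence bands, and an extension to binary outcomes.

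*Keywords:* adaptive designs, incidental parameters, Nickell bias, chaining, minimax lower bounds.

## 1 Introduction

Implementation trials often begin before it is known how much of each intervention component is needed. The LAGO design lets investigators revise the package between stages and then analyze all stages together. Nevo et al. (2021) justified this analysis for binary outcomes, and Bing et al. (2025) for continuous outcomes. Bui et al. (2026) let centers return in later stages and gave each center a fixed effect, which adjusts for time-invariant confounders whether or not they are measured. Their main result, Theorem 3, states that least squares has the same normal limit as in a trial without adaptation.

That theorem holds the number of centers $J$ and the number of stages $K$ fixed as the sample size $n$ grows. The restriction matters. Removing a center mean mixes early errors with later interventions, which were chosen using those errors. With many centers, this produces the bias of Nickell (1981), typically of order $J/n$. It is negligible relative to the standard error only if $J=o(\sqrt n)$; see Bonhomme (2025) and Czarnowske and Stammann (2026) for current accounts.

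This article determines when LAGO trials escape this bias. The answer is given by one number, the feedback index $\rho_n$ of equation (2.2).

1. Least squares is asymptotically normal when $\rho_n\to0$, whatever $J$ and $K$ are. This covers $J$ proportional to $n$, with recommendations converging arbitrarily slowly. The error distribution may depend on the intervention and on the past.
2. If $\rho_n\not\to0$, no estimator is uniformly asymptotically normal at the root-$n$ rate, even when the recommendation rule is known. The minimax error is of order $(1+\rho_n)/\sqrt n$, up to a factor $\log(2+\rho_n)$.
3. For binary outcomes, a pairwise likelihood estimator is asymptotically normal with any number of centers.

The closest results outside LAGO are the following. Zhang et al. (2022) also let many units share a finite-dimensional learned parameter. They assume identically distributed units, a fixed number of decision times, and a known Lipschitz randomization policy. Lin et al. (2023) bound the error of least squares by the number of adaptive covariates. Their other covariates are i.i.d., and $n$ must exceed the square of the total dimension. Shen et al. (2026) extend the stability theory of Lai and Wei (1982) to growing dimension, with a remainder bounded by a product of two estimation errors. In our setting, a product bound gives Assumption 4(c) below, which ties $J$ to the rate of convergence. Assumptions 4(a) and 4(b) remove that link, and Theorem 4 supplies the converse.

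Our upper bound uses Dudley's (1967) chaining under second moments, in the spirit of Jain and Marcus (1975) and Nishiyama (2000). The principle that a choice carrying little information causes little bias appears in Russo and Zou (2016). Our lower bound uses Le Cam's comparison of two mixtures. To our knowledge, the feedback index and the mixtures that show its sharpness are new.

Section 2 states the assumptions and results. Section 3 works through an example, and Section 4 discusses limitations. Complete proofs are in Appendices A–D.

## 2 LAGO Notation and Assumptions

Number the outcomes $i=1,\dots,n$ in order of observation. Outcome $i$ belongs to center $j(i)$ and stage $k(i)$, where $k(i)$ is nondecreasing. This allocation is nonrandom. Let $n_{jk}$ count the outcomes of center $j$ in stage $k$, with positive margins $n_j$ and $n^{(k)}$. The actual intervention is $A_i\in\mathbb R^P$, with $P$ fixed. All statements are conditional on the center characteristics. Quantities may depend on $n$ unless called fixed, and $\|\cdot\|$ is the Euclidean or Frobenius norm.

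**Assumption 1 (Main Model).** For a filtration $(\mathcal F_i)$ to which the errors are adapted,
$$
Y_i=\beta^\top A_i+\gamma_{j(i)}+\eta_{k(i)}+\epsilon_i,\qquad \mathbb E(\epsilon_i\mid\mathcal F_{i-1})=0,
$$
and $\mathbb E(|\epsilon_i|^{2+\zeta}\mid\mathcal F_{i-1})\le\sigma^{2+\zeta}$ for fixed $\sigma<\infty$ and $\zeta\in(0,2]$.

**Assumption 2 (Recommendations and Uptake).** The stage $k$ recommendation $X^{(k)}\in\mathcal X\subset\mathbb R^d$ is determined before stage $k$: it is $\mathcal F_{i-1}$-measurable for every $i$ in that stage. The actual interventions are $A_i=h_i(X^{(k(i))})$, for unknown nonrandom functions satisfying
$$
\|h_i(x)-h_i(x')\|\le\omega(\|x-x'\|_\infty).
$$
The modulus $\omega$ is fixed, continuous, concave and nondecreasing, with $\omega(0)=0$.

A common recommendation has $d=P$, and separate recommendations for each center have $d=PJ$. Control participants have $h_i=0$. Concavity gives $\omega(ct)\le c\,\omega(t)$ for $c\ge1$.

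Choose nonrandom reference recommendations $x^{(k)}\in\mathcal X$, usually the limits of the $X^{(k)}$. Put
$$
a_i=h_i(x^{(k(i))}),\qquad \Delta_k=\|X^{(k)}-x^{(k)}\|_\infty .
$$
Let $A$ and $a$ be the $n\times P$ matrices with rows $A_i^\top$ and $a_i^\top$.

The allocation enters our results through
$$
\chi=\sum_{j=1}^J\sum_{k=1}^K\frac{n_{jk}^2}{n_j\,n^{(k)}}, \tag{2.1}
$$
which is one plus Pearson's mean square contingency of the center-by-stage table. Always $1\le\chi\le\min(J,K)$. Under *proportional allocation*, $n_{jk}=n_jn^{(k)}/n$, we have $\chi=1$. More generally, $\chi\le C$ if $n_{jk}\le Cn_jn^{(k)}/n$.

The *feedback index* at radius $\delta$ is
$$
\rho_n(\delta)=\int_0^{\sqrt J}\omega\!\left(\delta\,e^{-u^2/(\chi d)}\right)du. \tag{2.2}
$$
For Hölder uptake, $\omega(t)=t^\alpha$ with $0<\alpha\le1$, it is of order $\delta^\alpha\sqrt{\min(J,\chi d)}$.

### 2.1 Estimating equations for $\beta$

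Let $H_c$, $H_s$ and $H$ be the orthogonal projections in $\mathbb R^n$ onto the spans of the center indicators, the stage indicators, and both together. Let $M=I-H$. The least squares estimator solves $A^\top M(Y-A\hat\beta)=0$. With $\hat\Gamma=A^\top MA/n$,
$$
n\hat\Gamma(\hat\beta-\beta)=a^\top M\epsilon+(A-a)^\top M\epsilon. \tag{2.3}
$$
The first term on the right has mean zero. The second need not, and the next theorem bounds it.

**Theorem 1 (Feedback Bound).** *Suppose Assumptions 1 and 2 hold. Let $E_k\subset\{\Delta_k\le\delta\}$ be events determined before stage $k$, and let $p=\sum_k(n^{(k)}/n)\Pr(E_k)$. If $D$ has rows $(A_i-a_i)^\top\mathbf 1[E_{k(i)}]$, then for an absolute constant $C$,*
$$
\mathbb E\|D^\top M\epsilon\|\le CP\sigma\sqrt{np}\;\rho_n(\delta).
$$

To prove Theorem 1, Appendix A splits $M$ into a stage part, a center part, and a remainder whose squared norm is at most $2\chi$. The stage part gives a martingale. The center part is bounded uniformly over all recommendations within the radius.

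### 2.2 Consistency of $\hat\beta$

**Theorem 2 (Consistency).** *Suppose Assumptions 1 and 2 hold, $\|a\|^2=O(n)$, $\hat\Gamma^{-1}=O_P(1)$, and $\Pr(\max_k\Delta_k\le\delta_n)\to1$. Then*
$$
\hat\beta-\beta=O_P\!\left(\frac{1+\rho_n(\delta_n)}{\sqrt n}\right).
$$
*In particular, if $\mathcal X$ has bounded diameter and $\min(J,\chi d)=o(n)$, then $\hat\beta$ is consistent, whether or not the recommendations converge.*

### 2.3 Asymptotic Normality of $\hat\beta$

Inference on mean outcomes also involves the fixed effects. Let $\nu_i=\gamma_{j(i)}+\eta_{k(i)}$. Let $B$ be a nonrandom matrix with rows $b_i^\top$ and a fixed number of columns, possibly none, such that $HB=B$. The target and its estimator are
$$
\vartheta=\begin{pmatrix}\beta\\ n^{-1}B^\top\nu\end{pmatrix},\qquad
\hat\vartheta=\begin{pmatrix}\hat\beta\\ n^{-1}B^\top(Y-A\hat\beta)\end{pmatrix}.
$$
Write $\tilde a_i^\top$ for the rows of $Ma$, and define
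$$
\Gamma=\frac{a^\top Ma}{n},\qquad
f_i=\begin{pmatrix}\Gamma^{-1}\tilde a_i\\ b_i-n^{-1}B^\top a\,\Gamma^{-1}\tilde a_i\end{pmatrix}.
$$

**Assumption 3 (Reference Design).** The quantities $\|\Gamma^{-1}\|$, $\|a\|^2/n$ and $n^{-1}\sum_i(\|\tilde a_i\|^4+\|b_i\|^4)$ are bounded. With $\sigma_i^2=\mathbb E(\epsilon_i^2\mid\mathcal F_{i-1})$, there are nonrandom $s_i^2\le\sigma^2$ such that $n^{-1}\sum_i|\sigma_i^2-s_i^2|\overset{P}\to0$.

**Assumption 4 (Negligible Feedback).** One of the following holds.

(a) For some $\delta_n$, $\Pr(\max_k\Delta_k\le\delta_n)\to1$ and $\rho_n(\delta_n)\to0$.

(b) Both $\chi d$ and the diameter of $\mathcal X$ are bounded, $\sum_k(n^{(k)}/n)\Delta_k\overset{P}\to0$, and
$$
\int_0^\infty\omega(e^{-u^2})\,du<\infty. \tag{2.4}
$$

(c) $J\|A-a\|^2/n\overset{P}\to0$.

**Theorem 3 (Asymptotic Normality).** *Under Assumptions 1–4,*
$$
\sqrt n(\hat\vartheta-\vartheta)=n^{-1/2}\sum_{i=1}^nf_i\epsilon_i+o_P(1).
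$$
*The matrices $\Sigma_n=n^{-1}\sum_is_i^2f_if_i^\top$ are bounded. Along any subsequence on which $\Sigma_n\to\Sigma$,*
$$
\sqrt n(\hat\vartheta-\vartheta)\overset{\mathcal D}\to\mathcal N(0,\Sigma).
$$

The proof applies Theorem 1 to the last term of (2.3) and the martingale central limit theorem to the rest.

**Remark 1.** Theorem 3 of Bui et al. (2026) is a special case. Their finitely many continuous uptake functions on a compact box share a concave modulus. Their $J$ is fixed and their recommendations converge, so Assumption 4(c) holds. Let $L$ be their matrix of center and stage indicators, and take $B=L(L^\top L/n)^{-1}$. Then $\vartheta$ is their full parameter. Their nonsingular limiting design gives Assumption 3, and $\Sigma_n$ converges to their sandwich matrix.

**Remark 2.** Every Hölder modulus satisfies (2.4). For a common recommendation, Assumption 4(b) therefore allows any $J$ when $K$ is fixed. It allows any $J$ and $K$ when allocation is proportional up to a constant factor. Convergence is needed only on average over stages, and at no particular rate.

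**Remark 3.** One outcome per center and stage is allowed, so with many centers the theorem can be applied to center-by-stage means. Outcomes within a center and stage may then be arbitrarily correlated, provided the means satisfy the assumptions.

### 2.4 Necessity of the Feedback Condition

Consider trials with $G$ successive cohorts of $J/G\ge2$ centers. Each cohort takes part in two stages of its own, with $m\ge1$ outcomes per center and stage. Thus $n=2mJ$, $K=2G$ and $\chi=G$. The ordinary two-stage trial has $G=1$.

Fix $\omega$, sequences $G,J,m,d$, and a sequence $\delta_n\to0$. Let $\mathcal C_n$ contain all such trials satisfying Assumptions 1 and 2 with $P=1$, $|\beta|\le1$, independent $\mathcal N(0,1)$ errors, $\mathcal X=[0,\delta_n]^d$, and
$$
\Gamma\ge\tfrac1{16},\qquad n^{-1}\sum_ia_i^2\le1,\qquad n^{-1}\sum_i\tilde a_i^4\le1. \tag{2.5}
$$
In every such trial the recommendations converge, since $\Delta_k\le\delta_n$. An estimator may use the outcomes, the recommended and actual interventions, and the recommendation rule.

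**Theorem 4 (Necessity).** *Write $\rho_n=\rho_n(\delta_n)$.*

*(i) There is an estimator $T_n$ such that $\sqrt n(T_n-\beta)/v_n\overset{\mathcal D}\to\mathcal N(0,1)$ uniformly over $\mathcal C_n$ if and only if $\rho_n\to0$. Here the $v_n>0$ are nonrandom and uniformly bounded, and may depend on the trial.*

*(ii) There is an estimator with $\sqrt n(T_n-\beta)=O_P(1)$ uniformly over $\mathcal C_n$ if and only if $\rho_n=O(1)$.*

*(iii) If $\rho_n\to\infty$, then for an absolute constant $c_0>0$ and every estimator,*
$$
\liminf_n\ \sup_{\mathcal C_n}\ \Pr\!\left(\sqrt n\,|T_n-\beta|\ge\frac{c_0\rho_n}{\log\rho_n}\right)\ge\frac12 .
$$
*In (i) and (ii), least squares succeeds whenever any estimator does.*

Appendix B constructs two families of trials with opposite intervention effects. The center effects cancel the effect of the reference intervention. The recommendation stores rounded contrasts of the early outcomes in its digits, and the centers respond to those digits. The two families then generate almost the same data.

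Two consequences follow.

* *Continuity of uptake is not enough once $J$ grows.* Suppose (2.4) fails, as it does for $\omega(t)=\{\log(1/t)\}^{-1/2}$ near zero. Take $G=d=1$ and let $J\to\infty$ arbitrarily slowly. Then $\rho_n(1)\to\infty$. For $\delta_n=\rho_n(1)^{-1/2}$, concavity gives $\rho_n(\delta_n)\ge\rho_n(1)^{1/2}$, so no estimator is uniformly root-$n$ consistent.
* *Center-specific learning has a square-root threshold.* Take $G=1$, $d=J$ and $\omega(t)=t$. Let $\delta_n=\sqrt{J/n}\to0$, the order of the error in a center mean. Then (i) becomes $J=o(\sqrt n)$.

### 2.5 Hypothesis Testing

The plug-in sandwich estimator is inconsistent when centers are small. We use the residual correction of Stock and Watson (2008). For $v\in\mathbb R^n$ and an outcome $i$ in a center of size $m\ge3$, let
$$
V_i(v)=\frac{m}{m-2}\,v_i^2-\frac{1}{(m-1)(m-2)}\sum_{l:\,j(l)=j(i)}v_l^2 .
$$
For $m=2$, let $V_i(v)=2v_i^2$. Define $\hat f_i$ as $f_i$ with $A$ in place of $a$, and set
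$$
\hat\epsilon=M(Y-A\hat\beta),\qquad \hat\Sigma=n^{-1}\sum_iV_i(\hat\epsilon)\,\hat f_i\hat f_i^\top .
$$

**Theorem 5 (Variance Estimation).** *Suppose Assumptions 1–4 hold, $K=o(n)$, every $n_j\ge2$, and $\max_i(\|f_i\|+\|\hat f_i\|)=O_P(1)$. If $B$ has any columns, suppose also that the two $s_i^2$ agree in each center of size two. Then $\hat\Sigma-\Sigma_n\overset{P}\to0$.*

The condition on $f_i$ and $\hat f_i$ holds if $A_i,a_i,b_i$ are bounded and either $\min(J,K)$ is bounded or allocation is proportional (Appendix C).

When the eigenvalues of $\Sigma_n$ stay away from zero, Theorems 3 and 5 justify the Wald test of no intervention effect. Under $H_0:\beta=0$, the statistic $n\hat\beta^\top(\hat\Sigma_{\beta\beta})^{-1}\hat\beta$ is asymptotically chi-squared with $P$ degrees of freedom.

### 2.6 Confidence Sets and Confidence Bands

Keep these conditions and let $B$ have one column. The mean outcome under package $x$ is $\mu(x)=(x^\top,1)\vartheta$. For example, $b_i=1$ averages over all centers and stages. Put
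$$
\hat\mu(x)=(x^\top,1)\hat\vartheta,\qquad \mathrm{se}(x)^2=n^{-1}(x^\top,1)\hat\Sigma(x^\top,1)^\top .
$$
If the optimal package meets the outcome goal $\theta$ with equality, then $\{x:|\hat\mu(x)-\theta|\le1.96\,\mathrm{se}(x)\}$ contains it with asymptotic probability 95%.

Let $c$ be the 95th percentile of the chi-squared law with $P+1$ degrees of freedom. By the Cauchy–Schwarz inequality, the Scheffé bands $\hat\mu(x)\pm\sqrt c\,\mathrm{se}(x)$ have simultaneous asymptotic coverage of at least 95%. Both constructions follow the earlier LAGO papers, except that $P+1$ degrees of freedom replace the $P+J+1$ of Bui et al. (2026).

### 2.7 Extension to Binary Outcomes

Replace Assumption 1 by the model
$$
\Pr(Y_i=1\mid\mathcal F_{i-1})=\operatorname{expit}(\beta^\top A_i+\gamma_{j(i)}), \tag{2.6}
$$
where $Y_i\in\{0,1\}$ is $\mathcal F_i$-measurable, $\beta$ is fixed, and the $\gamma_j$ are unrestricted. A fixed number of stage effects can be included as components of $A_i$.

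Maximum likelihood is inconsistent with many small centers, even without adaptation. We use the pairwise conditional likelihood of Liang (1987). Let $\tilde\beta$ maximize the concave function
$$
\ell(b)=\frac1n\sum_j\frac1{n_j}\sum_{i\ne l\text{ in center }j}Y_i(1-Y_l)\log\operatorname{expit}\{b^\top(A_i-A_l)\}.
$$
With $t=b^\top(A_i-A_l)$, the score of a pair is
$$
\psi_{il}(b)=(A_i-A_l)\{Y_i(1-Y_l)\operatorname{expit}(-t)-Y_l(1-Y_i)\operatorname{expit}(t)\}.
$$
Define $\mathcal I(b)=-\nabla^2\ell(b)$ and
$$
\mathcal V(b)=\frac1n\sum_j\frac1{n_j^2}\Big[\sum_i\Big(\sum_{l\ne i}\psi_{il}(b)\Big)^{\otimes2}-\sum_{l<i}\psi_{il}(b)^{\otimes2}\Big],
$$
where the inner sums run over center $j$ and $z^{\otimes2}=zz^\top$. Let $\mathcal I_n$ and $\mathcal V_n$ be the expectations of $\mathcal I(\beta)$ and $\mathcal V(\beta)$ in the nonadaptive trial with interventions $a_i$.

**Theorem 6 (Binary Outcomes).** *Suppose (2.6) and Assumption 2 hold, the $h_i$ are uniformly bounded, and the eigenvalues of $\mathcal I_n$ and $\mathcal V_n$ stay away from zero. Suppose Assumption 4(b) holds, or Assumption 4(a) holds with the upper limit in (2.2) replaced by $\infty$. Then*
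$$
\mathcal V(\tilde\beta)^{-1/2}\,\mathcal I(\tilde\beta)\,\sqrt n(\tilde\beta-\beta)\overset{\mathcal D}\to\mathcal N(0,I_P).
$$

The proof in Appendix D combines our chaining bound with the coupling used by Nevo et al. (2021).

## 3 Illustrative Example: Regional Recommendations

The rule behind Theorem 4 is artificial, but a natural rule also shows the square-root threshold. Consider two stages with $m$ outcomes per center and stage, standard normal errors, and all fixed effects equal to zero. Stage 1 is a baseline without intervention.

Divide the centers into $d$ equal regions. The recommendation for a region is the shortfall of its stage 1 mean from a goal of zero. Center $j$ implements that recommendation plus $z_j$, where $z_j=\pm1$ and $\sum_jz_j=0$.

Let $e_1,e_2\sim\mathcal N(0,I_J/m)$ be the mean errors of the centers in the two stages. Let $\Pi$ project onto the vectors that are constant within regions and sum to zero. Then
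$$
\hat\beta-\beta=\frac{(z-\Pi e_1)^\top(e_2-e_1)}{\|z-\Pi e_1\|^2}.
$$
Suppose $d/\sqrt n\to\lambda<\infty$. The denominator is $J\{1+o_P(1)\}$. In the numerator, $z^\top(e_2-e_1)\sim\mathcal N(0,2J/m)$, and the other terms equal $(d-1)/m+O_P(\sqrt d/m)$. Hence
$$
\sqrt n(\hat\beta-\beta)\overset{\mathcal D}\to\mathcal N(2\lambda,4).
$$
A nominal 95% interval has limiting coverage 95%, 83% and 48% for $\lambda=0,1,2$. For 100 centers and 10,000 outcomes, a common recommendation gives $d/\sqrt n=0.01$, while separate recommendations give $d/\sqrt n=1$.

## 4 Discussion

Fixed center effects can be used in LAGO trials far beyond the setting of a few large centers. The limit on inference is set by how much of the early noise can reach the later interventions, and the feedback index measures this amount.

Several limitations remain. The bounds in Theorems 2 and 4(iii) differ by $\log\rho_n$, although the thresholds in Theorem 4(i) and (ii) are exact. Theorem 4 is a worst-case statement, and its construction relies on unknown uptake functions and on comparisons between stages. Known uptake or concurrent controls within centers may permit other valid estimators. For binary outcomes we prove sufficiency only and make no efficiency claim. General link functions and time-varying confounders are not covered.

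# Supplementary Materials

## A Proofs of Theorems 1, 2 and 3

### A.1 Two lemmas

The first lemma is the known martingale form of Nemirovski's inequality.

**Lemma 1.** *Square-integrable martingale differences $\xi_i\in\mathbb R^N$ satisfy*
$$
\mathbb E\Big\|\sum_i\xi_i\Big\|_\infty^2\le2e\log(eN)\sum_i\mathbb E\|\xi_i\|_\infty^2 .
$$

*Proof.* For $r\ge2$, the function $g=\|\cdot\|_r^2$ satisfies $g(x+y)\le g(x)+\nabla g(x)^\top y+(r-1)g(y)$ (Dümbgen et al., 2010). Apply this to successive partial sums. The gradient terms have mean zero. Take $r=2\log(eN)$, for which $\|y\|_\infty^2\le g(y)\le e\|y\|_\infty^2$. ∎

Let $\delta$, $E_k$ and $p$ be as in Theorem 1. Write
$$
q=\chi d,\qquad \omega_s=\omega(\delta e^{-2^s}),\qquad \mathcal X_k=\{x\in\mathcal X:\|x-x^{(k)}\|_\infty\le\delta\}.
$$

**Lemma 2.** *Let the $\epsilon_i$ be martingale differences with conditional variances at most $\sigma^2$. Let $Z_k(x)=\sum_ic_{ik}(x)\epsilon_i$, where the real coefficients $c_{ik}(x)$ are $\mathcal F_{i-1}$-measurable, $c_{ik}(x^{(k)})=0$, and*
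$$
|c_{ik}(x)-c_{ik}(x')|\le\frac{n_{j(i)k}}{n_{j(i)}}\,\omega(\|x-x'\|_\infty).
$$
*There are nonrandom maps $\pi_{ks}:\mathcal X_k\to\mathcal X_k$, $s\ge0$, with $\omega(\|x-\pi_{ks}x\|_\infty)\le e\,\omega_s$, such that for every $S\ge0$,*
$$
\mathbb E\sum_k\mathbf 1[E_k]\max_{x\in\mathcal X_k}|Z_k(\pi_{kS}x)|\le C\sigma\sqrt{np}\sum_{s=0}^{S-1}\sqrt{2^sq}\;\omega_s .
$$

*Proof.* Put $\pi_{k0}x=x^{(k)}$, and note that $\omega(\delta)\le e\,\omega_0$. For $s\ge1$, partition the cube of radius $\delta$ about $x^{(k)}$ into subcubes of side $2\delta\,4^{-2^s}\le\delta e^{-2^s}$. These partitions are nested. Choose a point of $\mathcal X_k$ in each subcube that meets it, and let $\pi_{ks}x$ be the point chosen in the subcube containing $x$.

The pair $(\pi_{ks}x,\pi_{k,s-1}x)$ takes at most $N=4^{d2^s}$ values, and $\log(eN)\le2d2^s$. The modulus $\omega$ at the distance between its two members is at most $e\,\omega_{s-1}$.

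Put $\chi_k=\sum_jn_{jk}^2/(n_jn^{(k)})$, so that $\sum_i(n_{j(i)k}/n_{j(i)})^2=n^{(k)}\chi_k$. Lemma 1 gives
$$
\mathbb E\max_x|Z_k(\pi_{ks}x)-Z_k(\pi_{k,s-1}x)|^2\le C\sigma^2d\,2^s\,\omega_{s-1}^2\,n^{(k)}\chi_k .
$$
Sum the square roots over $s=1,\dots,S$. Two applications of the Cauchy–Schwarz inequality finish the proof, because
$$
\sum_k\{\Pr(E_k)\,n^{(k)}\chi_k\}^{1/2}\le\sqrt{np\chi}.\qquad∎
$$

### A.2 Proof of Theorem 1

By treating components separately, we may take $P=1$. Let $S$ be the largest integer with $2^Sq\le J$, or let $S=0$ if $q>J$. We first show that
$$
\sqrt\chi\,\omega(\delta)+\sum_{s<S}\sqrt{2^sq}\,\omega_s+\sqrt J\,\omega_S\le C\rho_n(\delta). \tag{A.1}
$$
The integrand in (2.2) is at least $\omega_0\ge\omega(\delta)/e$ on $[0,\sqrt{\min(q,J)}]$, and $\chi\le\min(q,J)$. This bounds the first term and settles the case $q>J$. If $q\le J$, the integrand is at least $\omega_s$ on $[\sqrt{2^{s-1}q},\sqrt{2^sq}]$ for $0\le s\le S$. Since $2^Sq>J/2$, (A.1) follows.

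Write $M=(I-H_s)-R-H_c$, where $R=H-H_c-H_s$. The errors are uncorrelated with variances at most $\sigma^2$, and $\mathbb E\|D\|^2\le np\,\omega(\delta)^2$.

*The stage part.* Entry $i$ of $(I-H_s)D$ is determined before stage $k(i)$. Hence $D^\top(I-H_s)\epsilon$ is a sum of martingale differences, with second moment at most $\sigma^2np\,\omega(\delta)^2$.

*The remainder.* We have $HH_c=H_c$, $HH_s=H_s$ and $\operatorname{tr}(H_cH_s)=\chi$. Therefore
$$
\|R\|^2=\operatorname{tr}H-J-K+2\chi\le2\chi ,
$$
and so $\mathbb E|D^\top R\epsilon|\le\sigma\sqrt{2\chi np}\,\omega(\delta)$.

*The center part.* Define
$$
Z_k(x)=\sum_{i:\,k(i)=k}\{h_i(x)-a_i\}(H_c\epsilon)_i ,
$$
so that $D^\top H_c\epsilon=\sum_k\mathbf 1[E_k]Z_k(X^{(k)})$. The coefficient of an error from center $j$ is $n_j^{-1}$ times a sum of $n_{jk}$ terms $h_i(x)-a_i$. Thus Lemma 2 bounds the sum with $\pi_{kS}X^{(k)}$ in place of $X^{(k)}$.

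The replacement changes the sum by at most $e\,\omega_S\sum_i\mathbf 1[E_{k(i)}]\,|(H_c\epsilon)_i|$. Since $\mathbb E\|H_c\epsilon\|^2\le\sigma^2J$, this has expectation at most $e\,\omega_S\,\sigma\sqrt{npJ}$.

Adding these bounds and using (A.1) proves the theorem. ∎

### A.3 Proof of Theorem 2

In (2.3), $\mathbb E\|a^\top M\epsilon\|^2\le\sigma^2\|a\|^2=O(n)$. Apply Theorem 1 with $E_k=\{\Delta_k\le\delta_n\}$. Then $D=A-a$ with probability tending to one, which gives the rate.

If $\bar\delta$ bounds the diameter of $\mathcal X$, then $J\le n$ gives
$$
\frac{\rho_n(\bar\delta)}{\sqrt n}\le\min\Big\{\sqrt{J/n}\;\omega(\bar\delta),\ \int_0^1\omega(\bar\delta e^{-nu^2/q})\,du\Big\}.
$$
By dominated convergence, this tends to zero when $\min(J,q)=o(n)$. ∎

### A.4 Proof of Theorem 3

We first prove that
$$
\|A-a\|^2=o_P(n),\qquad (A-a)^\top M\epsilon=o_P(\sqrt n). \tag{A.2}
$$

Under 4(a), (A.1) shows that $\omega(\delta_n)\to0$. This gives the first claim, and Theorem 1 gives the second.

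Under 4(b), let $\bar\delta$ bound the diameter of $\mathcal X$ and fix $\delta>0$. Markov's inequality and bounded convergence give $p_n=\sum_k(n^{(k)}/n)\Pr(\Delta_k>\delta)\to0$. Apply Theorem 1 to the events $\{\Delta_k\le\delta\}$, and then to their complements with radius $\bar\delta$. We obtain
$$
n^{-1/2}\,\mathbb E\|(A-a)^\top M\epsilon\|\le CP\sigma\{\rho_n(\delta)+\sqrt{p_n}\,\rho_n(\bar\delta)\}.
$$
Also, $n^{-1}\mathbb E\|A-a\|^2\le\omega(\delta)^2+p_n\omega(\bar\delta)^2$. Now
$$
\rho_n(\delta)\le\sqrt q\int_0^\infty\omega(\delta e^{-u^2})\,du .
$$
By (2.4) and concavity, the integral is finite for every $\delta$. It tends to zero with $\delta$ by dominated convergence. Let $n\to\infty$ and then $\delta\to0$.

Under 4(c), the first claim is immediate. For the second, write $M=(I-H_s)-(H-H_s)$. The first part gives a martingale with predictable variation $o_P(n)$, which is therefore $o_P(\sqrt n)$. The projection $H-H_s$ has rank at most $J$, so the second part is $O_P(\sqrt J\,\|A-a\|)=o_P(\sqrt n)$. This proves (A.2).

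It follows that $\hat\Gamma-\Gamma=o_P(1)$ and $n^{-1}B^\top(A-a)=o_P(1)$. Equation (2.3) now gives the expansion for $\hat\beta$. The other coordinates follow from
$$
n^{-1}B^\top(Y-A\hat\beta-\nu)=n^{-1}B^\top\epsilon-n^{-1}B^\top A(\hat\beta-\beta).
$$

Assumption 3 implies $n^{-1}\sum_i\|f_i\|^4=O(1)$, so $\Sigma_n$ is bounded. Since $|\sigma_i^2-s_i^2|\le\sigma^2$, the Cauchy–Schwarz inequality gives $n^{-1}\sum_i\sigma_i^2f_if_i^\top-\Sigma_n=o_P(1)$. The conditional Lyapunov sum is at most
$$
\sigma^{2+\zeta}n^{-1-\zeta/2}\sum_i\|f_i\|^{2+\zeta}\to0 .
$$
A martingale array is asymptotically normal if its predictable variance converges in probability to a constant and its conditional Lyapunov sum vanishes (Hall and Heyde, 1980, Chapter 3). The Cramér–Wold device completes the proof. ∎

## B Proof of Theorem 4

In $\mathcal C_n$ we have $\|A-a\|^2/n\le\omega(\delta_n)^2\to0$, so $\hat\Gamma-\Gamma\to0$. Theorems 2 and 3, applied along arbitrary sequences of trials, prove sufficiency in (i) and (ii), with $v_n^2=1/\Gamma$. The remaining claims rest on the following lemma.

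**Lemma 3.** *There is an absolute constant $c_0>0$ with the following property. Let $0<\tau\le1/e$ and $0<t\le c_0\rho_n/\log(1/\tau)$, where $t$ stays bounded away from zero. Then there are one recommendation rule and two priors on trials using that rule, indexed by $\kappa=\pm1$, such that:*

1. *Each prior gives $\mathcal C_n$ probability tending to one.*
2. *Under prior $\kappa$, $\kappa\sqrt n\,\beta\ge\sqrt2\,t$.*
3. *The two marginal laws of the data have total variation distance at most $2t\tau$.*

### B.1 Proof of Lemma 3

Write $\delta=\delta_n$ and $b=\log(1/\tau)\ge1$.

*Step 1: Rounding.* Let $N=\lceil2\sqrt b/\tau\rceil$, $L=2N+1$ and $\Lambda=2L$. Then $4\le L\tau\le6\sqrt b$ and $1\le\log\Lambda\le4b$. Let $Q$ round to the nearest point of $\{-N\tau,\dots,N\tau\}$. For a standard normal $Z$,
$$
\mathbb E\{Q(Z)-Z\}^2\le\tau^2/4+\mathbb E(|Z|-2\sqrt b)_+^2\le\tau^2/4+e^{-2b}\le2\tau^2. \tag{B.1}
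$$

*Step 2: Contrasts.* Let $S\ge1$ be the largest integer with $G2^S\le J$, and put $J'=G2^S>J/2$. Call $2^S$ centers in each cohort active. The others have zero interventions and zero center effects. All stage effects are zero.

Use the Haar contrasts on the active centers. At level $s=0,\dots,S-1$, divide each cohort into $2^s$ consecutive equal blocks, making $N_s=G2^s$ blocks in all. Each block defines a vector $\phi_l$, equal to $\sqrt{N_s}$ on its first half, $-\sqrt{N_s}$ on its second half, and zero elsewhere. These vectors are orthonormal for $\langle u,v\rangle=\sum_ju_jv_j/J'$. Each sums to zero within its cohort, and each active center lies in exactly one block per level.

*Step 3: Weights.* Define
$$
\Omega_s=\omega\big(\delta\Lambda^{-(2^{s+1}-2)/d}\big)\quad(s<S),\qquad \Omega_S=0,
$$
and put $w_s=\Omega_s-\Omega_{s+1}\ge0$ and $W=\sum_{s<S}w_s\sqrt{N_s}$. Summation by parts gives
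$$
W\ge(1-2^{-1/2})\sum_{s<S}\sqrt{N_s}\,\Omega_s .
$$

Let $u_s=\sqrt{2N_s\log\Lambda}$. Since $\chi=G$, the integrand in (2.2) is at most $\Omega_s$ for $u\ge u_s$ and $s<S$. It is everywhere at most $\Omega_0=\omega(\delta)$. As $u_S\ge\sqrt J$,
$$
\rho_n\le u_0\Omega_0+\sum_{s<S}(u_{s+1}-u_s)\Omega_s\le\sqrt2\sum_{s<S}u_s\Omega_s\le14\sqrt b\,W .
$$
Taking $c_0=1/504$ therefore ensures
$$
6tL\tau\le W. \tag{B.2}
$$
For a contrast $l$ at level $s$, set
$$
\alpha_l^2=\frac{w_s}{W\sqrt{N_s}},\qquad \varrho_l^2=1+t^2\alpha_l^2,\qquad c_l=\frac{t\alpha_l^2}{\varrho_l^2}.
$$
Then $\sum_l\alpha_l^2=1$ and $\max_l\alpha_l^2\le\omega(\delta)/t\to0$.

*Step 4: The recommendation rule.* Let $\bar Y$ and $\bar Y'$ hold the mean outcomes of the active centers in the first and second stages of their cohorts. Put
$$
U_l=\sqrt{mJ'}\,\langle\phi_l,\bar Y\rangle,\qquad U_l'=\sqrt{mJ'}\,\langle\phi_l,\bar Y'\rangle .
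$$
Define the digit $y_l=N+Q(U_l/\varrho_l)/\tau\in\{0,\dots,L-1\}$.

Within a cohort, number the contrasts so that level $s$ has $2^s\le l<2^{s+1}$. The cohort's first recommendation is zero. Its second is $X(y)\in[0,\delta]^d$, with coordinates
$$
X_c(y)=\delta\sum_{r\ge0}y_{rd+c}\,\Lambda^{-r-1},\qquad c=1,\dots,d,
$$
where missing digits are zero. We call $r$ the position of the digit $y_{rd+c}$. The second reference recommendation is the point at which every $y_l$ equals $N$.

*Step 5: The priors.* Draw independent $z_l\sim\mathcal N(0,\alpha_l^2)$ before the trial, and put $\bar a=\sum_lz_l\phi_l$. Under prior $\kappa$, set
$$
\beta=\frac{\kappa t}{\sqrt{mJ'}},\qquad \gamma_j=-\beta\,\bar a_j .
$$
This gives property 2. Each center implements zero in its first stage. In its second stage, an active center implements
$$
h_j(X(y))=\bar a_j+\kappa\sum_lc_l\varrho_l\tau\,(y_l-N)\,\phi_l(j). \tag{B.3}
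$$

*Step 6: The uptake functions have modulus $\omega$.* The sum in (B.3) involves one digit from each level. By (B.2), the coefficient of the level $s$ digit has absolute value at most
$$
t\alpha_l^2\tau\sqrt{N_s}=\frac{t\tau w_s}{W}\le\frac{w_s}{6L}.
$$
A level containing a digit in position $r$ or later satisfies $(2^{s+1}-2)/d\ge r$. By telescoping, the weights $w_s$ of all such levels sum to at most $\omega(\delta\Lambda^{-r})$.

Suppose $y$ and $y'$ first differ in position $r$, and let $g\ge1$ be the largest difference between their digits in that position. Since $(L-1)/(\Lambda-1)<1/2$,
$$
\|X(y)-X(y')\|_\infty\ge u:=\tfrac12\,g\,\delta\Lambda^{-r-1}.
$$
Separating position $r$ from the later positions and using concavity,
$$
|h_j(X(y))-h_j(X(y'))|\le\frac16\Big\{\frac gL\,\omega(\delta\Lambda^{-r})+\omega(\delta\Lambda^{-r-1})\Big\}\le\frac{4\omega(u)+2\omega(u)}6=\omega(u).
$$
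Because $\omega$ is subadditive, McShane's extension $x\mapsto\min_y\{h_j(X(y))+\omega(\|x-X(y)\|_\infty)\}$ agrees with (B.3) and has modulus $\omega$ on all of $\mathcal X$.

*Step 7: The priors concentrate on $\mathcal C_n$.* Each $\bar a_j$ is standard normal. Their correlations $r_{jj'}$ satisfy
$$
J'^{-2}\sum_{j,j'}r_{jj'}^2=\sum_l\alpha_l^4\to0 .
$$
Moreover, $\operatorname{Cov}(\bar a_j^2,\bar a_{j'}^2)=2r_{jj'}^2$ and $\operatorname{Cov}(\bar a_j^4,\bar a_{j'}^4)=72r_{jj'}^2+24r_{jj'}^4$. Hence the averages of $\bar a_j^2$ and $\bar a_j^4$ over active centers tend in probability to 1 and 3.

Since $\bar a$ sums to zero in each cohort, $\tilde a_i=-\bar a_j/2$ in the first stage of center $j$ and $\tilde a_i=\bar a_j/2$ in its second. The three quantities in (2.5) therefore equal $J'/J\in(1/2,1]$ times $1/4$, $1/2$ and $3/16$, up to $o_P(1)$. Finally, $\rho_n\le\sqrt J\,\omega(\delta)$ implies $\beta\to0$. This proves property 1.

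*Step 8: The two laws are close.* Let $\xi_l$ be the coefficient of $\phi_l$ in the vector of second-stage interventions, and put $\hat U_l=\varrho_lQ(U_l/\varrho_l)$. For independent standard normal error contrasts $e_l,e_l'$,
$$
U_l=-\kappa tz_l+e_l,\qquad \xi_l=z_l+\kappa c_l\hat U_l,\qquad U_l'=tc_l\hat U_l+e_l' .
$$
These triples are independent across $l$. The data are a function of the triples and of the remaining orthogonal components of the outcomes. Those components are independent noise, with a law that does not involve $\kappa$.

Under both priors $U_l\sim\mathcal N(0,\varrho_l^2)$, and the law of $U_l'$ given $(U_l,\xi_l)$ is the same. Gaussian conditioning gives $z_l\mid U_l\sim\mathcal N(-\kappa c_lU_l,\alpha_l^2/\varrho_l^2)$. Therefore
$$
\xi_l\mid U_l\sim\mathcal N\big(\kappa c_l(\hat U_l-U_l),\ \alpha_l^2/\varrho_l^2\big).
$$
The sign $\kappa$ thus enters only through the rounding error. Contrasts with $\alpha_l=0$ have $\xi_l=0$ under both priors. By (B.1), the Kullback–Leibler divergence between the two laws is at most
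$$
\sum_{l:\,\alpha_l>0}\frac{2c_l^2\varrho_l^2}{\alpha_l^2}\,\mathbb E(\hat U_l-U_l)^2\le4t^2\tau^2\sum_l\alpha_l^2=4t^2\tau^2 .
$$
Pinsker's inequality gives property 3. ∎

### B.2 Completion of the proof of Theorem 4

For (i), suppose $\rho_n$ stays away from zero along a subsequence, and that $T_n$ has the stated limit with $v_n\le\bar v$. Fix $\tau\le1/e$ with $\tau<1/(\bar v\sqrt\pi)$. Lemma 3 applies to every sufficiently small fixed $t>0$.

The probability that $T_n>0$ is at least $\Phi(\sqrt2t/\bar v)-o(1)$ under one prior and at most $\Phi(-\sqrt2t/\bar v)+o(1)$ under the other. Hence
$$
2\Phi(\sqrt2t/\bar v)-1\le2t\tau .
$$
Dividing by $2t$ and letting $t\downarrow0$ gives $1/(\bar v\sqrt\pi)\le\tau$, a contradiction.

For (iii), take $\tau=1/\rho_n$ and $t=c_0\rho_n/\log\rho_n$. The total variation distance tends to zero. Under at least one prior, the event $\kappa T_n\le0$ therefore has probability at least $1/2-o(1)$. On that event, $\sqrt n|T_n-\beta|\ge t$. Property 1 gives (iii).

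Applying (iii) along a subsequence proves necessity in (ii). ∎

## C Proof of Theorem 5

Put $\epsilon^c=(I-H_c)\epsilon$. Then
$$
\epsilon^c-\hat\epsilon=(H-H_c)\epsilon+MA(\hat\beta-\beta).
$$
The projection $H-H_c$ has rank at most $K$, so this vector has squared norm $O_P(K)=o_P(n)$. From the definition of $V_i$,
$$
\sum_i|V_i(v)-V_i(v')|\le5\,\|v-v'\|\,\|v+v'\| .
$$
We may therefore replace $\hat\epsilon$ by $\epsilon^c$ in $\hat\Sigma$.

By (A.2), $n^{-1}\sum_i\|\hat f_i-f_i\|^2=o_P(1)$. Since the maxima are $O_P(1)$, the same holds for every higher power. Minkowski's inequality bounds $\mathbb E|V_i(\epsilon^c)|^{1+\zeta/2}$ uniformly. By Hölder's inequality, we may also replace $\hat f_i$ by $f_i$.

In a center of size $m\ge3$, expansion gives
$$
V_i(\epsilon^c)=\epsilon_i^2-\frac{2\epsilon_i}{m-1}\sum_{l\ne i}\epsilon_l+\frac{1}{(m-1)(m-2)}\sum_{\substack{l\ne l'\\ l,l'\ne i}}\epsilon_l\epsilon_{l'},
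$$
with sums over that center. In a center $\{i,l\}$ of size two, $V_i(\epsilon^c)=(\epsilon_i-\epsilon_l)^2/2$.

In any entry of $\sum_iV_i(\epsilon^c)f_if_i^\top$, the cross products form a sum $\sum_{l<i}c_{il}\epsilon_l\epsilon_i$ over pairs in the same center. Its coefficients are nonrandom and $O(1/n_j)$. This is a martingale with second moment at most $\sigma^4\sum c_{il}^2=O(J)$, so it is $o_P(n)$.

The squares have bounded nonrandom coefficients. The martingale differences $\epsilon_i^2-\sigma_i^2$ are uniformly integrable, so the weak law and Assumption 3 let us replace each $\epsilon_i^2$ by $s_i^2$. The result is $\Sigma_n$. For centers of size two, this last step uses either $s_i^2=s_l^2$ or, when $B$ has no columns, $f_i=-f_l$. ∎

*The boundedness condition.* It suffices that $\|Mv\|_\infty\le C\|v\|_\infty$ for all $v$. Under proportional allocation, $M=(I-H_c)(I-H_s)$, so $C=4$.

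In general, regard the outcomes as edges of a bipartite multigraph on centers and stages. By Jacobi's formula, which follows from Cramer's rule and the Cauchy–Binet identity, a least squares fit is a convex combination of the exact fits to maximal independent sets of rows. Here those sets are spanning forests. Each value of an exact fit is an alternating sum of entries of $v$ along a path with at most $2\min(J,K)-1$ edges. Hence $C=2\min(J,K)$ works.

## D Proof of Theorem 6

Let $p_j(z)=\operatorname{expit}(\beta^\top z+\gamma_j)$ and $\epsilon_i=Y_i-p_{j(i)}(A_i)$. As in Appendix A.4, and because the interventions are bounded,
$$
n^{-1}\sum_i\mathbb E\|A_i-a_i\|\to0. \tag{D.1}
$$

*Step 1: Expansion of the score.* The pair score $\psi_{il}(\beta)$ is affine in each outcome. It vanishes when $(Y_i,Y_l)$ is replaced by $(p_j(A_i),p_j(A_l))$. Hence
$$
\psi_{il}(\beta)=u_j(A_i,A_l)\epsilon_i+u_j(A_l,A_i)\epsilon_l+v(A_i,A_l)\epsilon_i\epsilon_l ,
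$$
where, with $t=\beta^\top(z-z')$,
$$
\begin{aligned}
u_j(z,z')&=(z-z')\big[\{1-p_j(z')\}\operatorname{expit}(-t)+p_j(z')\operatorname{expit}(t)\big],\\
v(z,z')&=(z-z')\{\operatorname{expit}(t)-\operatorname{expit}(-t)\}.
\end{aligned}
$$
On bounded sets these functions are bounded and Lipschitz, uniformly in $\gamma_j$. Thus $n\nabla\ell(\beta)=\sum_iC_i\epsilon_i$, where
$$
C_i=\frac1{n_j}\Big\{\sum_{l\ne i}u_j(A_i,A_l)+\sum_{l<i}v(A_i,A_l)\epsilon_l\Big\}
$$
and the sums run over center $j=j(i)$.

*Step 2: Removal of feedback.* Define $C_i'$ by replacing $A_l$ with $a_l$ whenever $k(l)>k(i)$. Then $C_i'$ is bounded and $\mathcal F_{i-1}$-measurable. Moreover, $\sum_i(C_i-C_i')\epsilon_i=\sum_kZ_k(X^{(k)})$, where
$$
Z_k(x)=\sum_{i:\,k(i)<k}\frac{\epsilon_i}{n_{j(i)}}\sum_{\substack{l:\,j(l)=j(i)\\ k(l)=k}}\big\{u_{j(i)}(A_i,h_l(x))-u_{j(i)}(A_i,a_l)\big\}.
$$
Up to a constant factor, each component satisfies Lemma 2. Let $S\to\infty$ there. Continuity of $Z_k$, Fatou's lemma and the integral comparison used for (A.1) give
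$$
\mathbb E\sum_k\mathbf 1[E_k]\,\|Z_k(X^{(k)})\|\le C\sqrt{np}\int_0^\infty\omega(\delta e^{-u^2/q})\,du .
$$
Choosing the events as in Appendix A.4 yields $n\nabla\ell(\beta)=\sum_iC_i'\epsilon_i+o_P(\sqrt n)$.

*Step 3: Coupling.* Enlarge the probability space so that $Y_i=\mathbf 1[\upsilon_i\le p_{j(i)}(A_i)]$, with $\upsilon_i$ uniform and independent of the past. Put $Y_i^0=\mathbf 1[\upsilon_i\le p_{j(i)}(a_i)]$. These independent outcomes form the nonadaptive trial, whose quantities we mark with a superscript $0$.

By (D.1), $n^{-1}\sum_i\mathbb E|Y_i-Y_i^0|\to0$. The variables $C_i'\epsilon_i-C_i^0\epsilon_i^0$ are bounded martingale differences. By the Lipschitz bounds in Step 1, their second moments sum to $o(n)$. Therefore
$$
\sqrt n\,\nabla\ell(\beta)=n^{-1/2}\sum_iC_i^0\epsilon_i^0+o_P(1).
$$

The sum on the right has covariance $\mathcal V_n$. Indeed, the pair scores have mean zero, and disjoint pairs are independent. The first sum in $\mathcal V$ counts each product of distinct overlapping pairs once and each square twice. The second sum removes the duplicate squares.

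Changing one $Y_i^0$ changes the predictable variance of $n^{-1/2}\sum_iC_i^0\epsilon_i^0$ by $O(1/n)$. By the Efron–Stein inequality, that variance equals $\mathcal V_n+o_P(1)$. The martingale central limit theorem gives
$$
\mathcal V_n^{-1/2}\sqrt n\,\nabla\ell(\beta)\overset{\mathcal D}\to\mathcal N(0,I_P).
$$

*Step 4: The estimator and its variance.* Near $\beta$, the matrices $\mathcal I(b)$ and $\mathcal V(b)$ differ from $\mathcal I^0(\beta)$ and $\mathcal V^0(\beta)$ by at most
$$
C\Big\{\|b-\beta\|+n^{-1}\sum_i\big(\|A_i-a_i\|+|Y_i-Y_i^0|\big)\Big\}.
$$
Changing one outcome changes $\mathcal I^0(\beta)$ and $\mathcal V^0(\beta)$ by $O(1/n)$. They therefore equal $\mathcal I_n+o_P(1)$ and $\mathcal V_n+o_P(1)$. Uniformly for bounded $z$,
$$
n\{\ell(\beta+z/\sqrt n)-\ell(\beta)\}=z^\top\sqrt n\,\nabla\ell(\beta)-\tfrac12z^\top\mathcal I_nz+o_P(1).
$$
Since $\ell$ is concave and the eigenvalues of $\mathcal I_n$ stay away from zero, a maximizer exists with probability tending to one, and
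$$
\sqrt n(\tilde\beta-\beta)=\mathcal I_n^{-1}\sqrt n\,\nabla\ell(\beta)+o_P(1).
$$
It follows that $\mathcal I(\tilde\beta)-\mathcal I_n$ and $\mathcal V(\tilde\beta)-\mathcal V_n$ are $o_P(1)$. Slutsky's theorem completes the proof. ∎
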